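\documentclass{article}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage[margin=1.0in]{geometry}
\newtheorem{mypro}{Proposition}
\newtheorem{mytho}{Theorem}
\newtheorem{mylem}{Lemma}
\def\bE{{\mathbb{E}}}
\def\eps{\varepsilon}
\def\btheta{{\boldsymbol\theta}}
\def\calG{{\cal G}}
\def\calN{{\cal N}}
\def\calO{{\cal O}}
\def\calR{{\cal R}}
\def\calI{{\cal I}}
\def\calA{{\cal A}}
\def\one{{\mathbf 1}}
\def\diag{\operatorname{diag}}

\title{Optimal estimation of Heston SDEs under arbitrary observation schemes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the parameters of the Heston SDEs can be estimated from prices alone, observed at \emph{arbitrary} deterministic times $t_1<\dots<t_n=T$ with bounded steps. The minimax error is of order $T^{-1/2}$ for the drift parameters. For the volatility of volatility and the correlation it is of order $\calN^{-1/2}$, where $\calN=\sum_j\min(1,\lambda_j)^2$ and the $\lambda_j$ are the eigenvalues of the matrix $(\min(t_i,t_k))$. The constants do not depend on the observation times. The upper bounds require only the Feller condition, and the lower bound $\calN^{-1/2}$ requires a Feller ratio above $5/2$.

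For the window schemes of Azencott, Ren and Timofeyev we compute $\calN$ up to constants and obtain the optimal speeds for the three volatility parameters under the Feller condition alone. On their data, the speed $\eps^{1/2}$ improves to $\eps$ for the volatility of volatility.

When $T\to\infty$ and the steps tend to $0$, however slowly, we also construct drift estimators which attain the efficiency bound for continuous observation of both price and volatility.
\end{abstract}

\section{Introduction}

In the Heston model \cite{Heston} the squared volatility $V_t$ is hidden, so its reversion rate $\kappa$, its mean $\theta$ and its diffusion parameter $\gamma$ have to be recovered from returns. Azencott, Ren and Timofeyev \cite{ART} do this with empirical moments of $N$ realized volatilities, computed at spacing $\Delta$ on windows of length $\eps$ divided into $J$ steps. Their main result (Theorem 3 of the arXiv version) takes
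\begin{equation}\label{ARTscheme}
N\sim\eps^{-3/2},\qquad \Delta\sim\eps^{1/2},\qquad J\sim\eps^{-2}.
\end{equation}
It bounds the $L^2$ errors of the moments by $C\eps^{1/2}$, and the probability of a parameter error larger than $\eps^{1/3}$ by $C\eps^{1/3}$. The choice \eqref{ARTscheme} balances the terms of an upper bound for one family of estimators. Here we ask for the best accuracy of \emph{any} estimator, for \emph{any} set of observation times.

Sharper speeds than those of \cite{ART} are known for equally spaced data. At a fixed step, moment estimators converge at speed $n^{-1/2}$ \cite{GJL,WYH}; see \cite{BZ,GEH} for related estimators using realized volatilities or daily ranges. On a fixed time interval, the optimal speed for the diffusion parameter of the volatility is $n^{-1/4}$ \cite{Gloter00,Hoffmann}, and Vetter \cite{Vetter} attains this speed nonparametrically. For small steps and long horizons, Gloter \cite{Gloter07} constructs efficient drift estimators, assuming that the volatility can be recovered accurately enough. The efficiency bound for a continuous record of both price and volatility is given in \cite{BarczyPap,BenkePap}.

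We go beyond these results in two ways. Theorem \ref{main} gives matching non-asymptotic upper and lower bounds, uniformly over observation schemes and with unknown correlation. The times may be clustered on any number of scales, and the horizon is unrelated to the steps. Theorem \ref{efficient} shows that discrete prices suffice to attain the bound of \cite{BarczyPap,BenkePap}, with no condition linking the steps to the horizon. For correlated noises this bound is strictly smaller than the bound for an observer of the true volatility path alone.

Several of our tools are borrowed. Exact conditional moment equations for integrated volatility appear in \cite{BZ}, and lagged proxies serve as instruments in \cite{HL,GEH}. The weights of our quadratic forms, and the form of $\calN$, come from the score and the Fisher information for a Gaussian signal in independent Gaussian noise \cite{GJ,SSH}. A correction by fourth powers of returns is used in \cite{Vetter}. Squared Heston returns are not Gaussian, however, and their noise depends on the signal. Our lower bounds overcome this by using the additivity of square-root diffusions \cite{SW} to move the whole perturbation of the parameters onto one squared Ornstein--Uhlenbeck process.

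Section \ref{model} describes the observation schemes and states the main theorem. Moment estimates are collected in section \ref{moments}. The estimators are constructed in section \ref{upper}, and the lower bounds are proved in section \ref{lower}. Section \ref{eff} treats efficiency, and section \ref{sizes} returns to the choice of $J$. We conclude in section \ref{conc}.

\section{The Heston SDEs and their observation schemes}\label{model}

\subsection{The joint SDEs}
The return process $R_t$ and the squared volatility $V_t$ solve
\begin{equation}\label{heston}
dR_t=\mu\,dt+\sqrt{V_t}\,dZ_t,\qquad
dV_t=\kappa(\theta-V_t)\,dt+\gamma\sqrt{V_t}\,dB_t,
\end{equation}
with $R_0=0$ and $V_0=y>0$. The Brownian motions $Z,B$ have correlation $\rho$ and generate the filtration $\calG_t$. The unknown vector $\btheta=(\mu,\kappa,\theta,\gamma,\rho)$ lies in a product $\Theta$ of five compact intervals of positive length. We assume that on $\Theta$
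$$
\kappa,\theta,\gamma>0,\qquad |\rho|<1,\qquad \alpha:=2\kappa\theta/\gamma^2>1 .
$$
The last inequality is the Feller condition, as in \cite{ART}. We call $\alpha$ the \emph{Feller ratio} and set $\alpha_*=\min_\Theta\alpha$.

Positive constants $c,C$ may depend on $\Theta$, on $y$ and on the order of the moment considered, but \emph{never on the observation times}. We write $a\asymp b$ for $cb\le a\le Cb$. A star denotes transposition, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.

\subsection{Observation schemes and effective sample size}\label{schemes}
An \emph{observation scheme} is a deterministic sequence $0=t_0<t_1<\dots<t_n=T$ with $T\ge9$ and steps $\delta_i=t_i-t_{i-1}\le1$. The data are the values $R_{t_i}$. We set
$$
I_i=(t_{i-1},t_i],\qquad \nabla_iX=X_{t_i}-X_{t_{i-1}},\qquad r_i=\nabla_iR,\qquad Y_i=r_i^2/\delta_i .
$$
Among the observation times we select $0=s_0<\dots<s_L=T$ with $h_l=s_l-s_{l-1}\in[1,3]$, and we call $(s_{l-1},s_l]$ the $l$-th \emph{block}. Thus $L\asymp T$ and $L\ge3$.

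A \emph{window scheme} consists of the times
$$
k\Delta-\eps+j\eps/J,\qquad 1\le k\le N,\quad 0\le j\le J,\qquad\text{where } 2\eps\le\Delta\le1 .
$$
The realized volatilities of \cite{ART} are the averages of the $Y_i$ over these windows.

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $K=(\min(t_i,t_j))_{1\le i,j\le n}$. Define the \emph{effective sample size} $\calN$ and an auxiliary quantity $\calN_1$ by
$$
\calN=\sum_j\min(1,\lambda_j)^2,\qquad \calN_1=\sum_j\min(1,\lambda_j).
$$

\begin{mypro}\label{spectrum}
Every scheme satisfies $cT\le\calN\le\calN_1\le C\sqrt{nT}$. For window schemes,
\begin{equation}\label{Nwindow}
\calN\asymp\calN_1\asymp N\left(\min(1,\sqrt{J\Delta})+\sqrt{J\eps}\right).
\end{equation}
\end{mypro}

\begin{proof}
We use the min-max principle and the identity
\begin{equation}\label{Kform}
a^*Ka=\int_0^TF_a(u)^2\,du,\qquad F_a(u)=\sum_{i:\,t_i\ge u}a_i .
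\end{equation}
A \emph{run} is a set of consecutive times among $t_1,\dots,t_n$. Its \emph{weight} is its cardinality times its diameter. If $a$ is supported by a run and has zero sum, then $F_a$ vanishes outside the convex hull of that run.

Suppose the times are partitioned into $p$ runs of weight at most $x$. A run with $m$ points and diameter $g$ splits into at most $2k$ runs, each with at most $\lceil m/k\rceil$ points and diameter at most $g/k$. If $a$ has zero sum on all these smaller runs, Cauchy--Schwarz gives $a^*Ka\le x|a|^2/k^2$. Hence $\lambda_{2kp+1}\le x/k^2$ for $k\ge1$, and
\begin{equation}\label{toolA}
\calN_1\le Cp(1+\sqrt x).
\end{equation}
Suppose instead that there are $p$ disjoint runs, each containing two sets of $m$ times separated by an interval of length at least $1/m$. For each run, take $a=1$ on one set, $a=-1$ on the other, and $a=0$ elsewhere. These vectors are orthogonal, also for the form \eqref{Kform}, and satisfy $a^*Ka\ge|a|^2/2$. Hence
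\begin{equation}\label{toolB}
\calN\ge p/4 .
\end{equation}
The first assertion follows from \eqref{toolA} with $p=1$ and from \eqref{toolB} with the pairs $s_{2l-1},s_{2l}$.

Now consider a window scheme. If $J\eps\le1$, put $b=\lceil(J\Delta)^{-1/2}\rceil$ and $m=(J+1)b$. A run of $b$ windows has weight at most $2Jb((b-1)\Delta+\eps)\le8$. If $J\eps>1$, put $m=\lceil\sqrt{J/\eps}\,\rceil\le J$. A run of at most $m$ points inside one window has weight at most $4$. In both cases \eqref{toolA} gives $\calN_1\le C(1+n/m)$.

Next group the times into successive sets of $m$ points. The first and third of three such sets are separated by at least $b\Delta$ in the first case and $m\eps/J$ in the second, hence by at least $1/m$. So $\calN\ge\lfloor n/(3m)\rfloor/4$, and also $\calN\ge c$. Finally, $n/m$ has the order of the right side of \eqref{Nwindow}, which is at least $N\Delta\ge9$.
\end{proof}

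\subsection{Optimal speeds of convergence}
Define the minimax error $\calR(\gamma)=\inf_{\hat\gamma}\sup_{\btheta\in\Theta}\bE|\hat\gamma-\gamma|$, where the infimum is over all measurable functions of the data. Define it likewise for the other parameters.

\begin{mytho}\label{main}
The following bounds hold uniformly over observation schemes.

(a) $\calR(\mu)\asymp\calR(\kappa)\asymp\calR(\theta)\asymp T^{-1/2}$.

(b) $\calR(\gamma)+\calR(\rho)\le C\calN^{-1/2}$. If $\Theta$ contains a point with $\alpha>5/2$, then
$$
\calR(\gamma)\asymp\calR(\rho)\asymp\calN^{-1/2}.
$$

(c) For window schemes, without this additional condition on $\Theta$,
$$
\calR(\gamma)\asymp\left[N\left(\min(1,\sqrt{J\Delta})+\sqrt{J\eps}\right)\right]^{-1/2}.
$$
\end{mytho}

\begin{proof}
The upper bounds are Proposition \ref{pilot} and Theorem \ref{fast} below. The lower bounds follow from Theorem \ref{lowerthm} and, for (c), from \eqref{Nwindow}. In (b), continuity provides an interior point with $\alpha>5/2$ and $\rho\ne0$.
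\end{proof}

\section{Moments of squared volatilities and returns}\label{moments}

\subsection{Positive and negative moments}
We write $X=\calO(a)$ when $\|X\|_q\le C_qa$ for every $q\ge1$. By the inequalities of Burkholder and Minkowski, martingale differences $X_i=\calO(a_i)$ satisfy
\begin{equation}\label{burk}
\sum X_i=\calO\Big(\big(\textstyle\sum a_i^2\big)^{1/2}\Big).
\end{equation}
The law of $V_t$ is a rescaled non-central $\chi^2$ law, and $V$ is ergodic with a Gamma stationary law $\psi$ of shape $\alpha$ and mean $\theta$ \cite{CIR}. We write $\bE_\psi$ for expectations in the stationary regime. One has $V_t=\calO(1)$, so increments of $R$ and $V$ over a bounded duration $h$ are $\calO(\sqrt h)$. These bounds hold for every initial condition with $V_0=\calO(1)$.

Put $c_t=\gamma^2(1-e^{-\kappa t})/(2\kappa)$. For any $\alpha>0$ and $u\ge0$, the inequality $e^{-x}\le(1+x/\alpha)^{-\alpha}$ gives
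\begin{equation}\label{laplace}
\bE e^{-uV_t}=(1+uc_t)^{-\alpha}\exp\Big(-\frac{uye^{-\kappa t}}{1+uc_t}\Big)
\le\Big(1+\frac{u\min(y,\theta)}{\alpha}\Big)^{-\alpha}.
\end{equation}
Integrating against $u^{p-1}du$, and then using Jensen's inequality, we get
\begin{equation}\label{neg}
\bE V_t^{-p}\le C,\qquad \bE\Big(\frac1{\delta_i}\int_{I_i}V_t\,dt\Big)^{-p}\le C\qquad(0<p<\alpha).
\end{equation}
If $\btheta,\btheta'\in\Theta$ have the same $(\gamma,\rho)$, Girsanov's theorem bounds the Kullback--Leibler divergence between the two laws of $(R,V)$ on $[0,t]$, for a common initial law, by
\begin{equation}\label{KL}
C|\btheta-\btheta'|^2\int_0^t\bE\big[V_u+V_u^{-1}\big]\,du .
\end{equation}

\subsection{Conditional moments and polynomial functionals}
The generator of \eqref{heston} is
\begin{equation}\label{gen}
\calA=-\kappa v\partial_v+\calA',\qquad
\calA'=\mu\partial_x+\kappa\theta\partial_v+\frac v2\big(\partial_x^2+2\rho\gamma\partial_x\partial_v+\gamma^2\partial_v^2\big).
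\end{equation}
It preserves the polynomials of degree at most $4$. For such a polynomial $f$, It\^o's formula shows that $\bE[f(R_{t+\delta}-R_t,V_{t+\delta})\,|\,\calG_t]=(e^{\delta\calA}f)(0,V_t)$, where $e^{\delta\calA}$ is a matrix exponential.

Write $\bE_i=\bE[\,\cdot\,|\,\calG_{t_{i-1}}]$ and $v=V_{t_{i-1}}$. Expanding the exponential gives
\begin{equation}\label{small}
\bE_iY_i=v+\calO(\delta_i),\qquad \bE_iY_i^2=3v^2+\calO(\delta_i).
\end{equation}
In the same way, $(\nabla_iR,\nabla_iV)$ has conditional mean $\calO(\delta_i)$, conditional third moments $\calO(\delta_i^2)$, and conditional covariance
\begin{equation}\label{Sigma}
\delta_iv\Sigma+\calO(\delta_i^2),\qquad
\Sigma=\begin{pmatrix}1&\rho\gamma\\ \rho\gamma&\gamma^2\end{pmatrix}.
\end{equation}

\begin{mylem}\label{poly}
For each $l$, let $\xi_l$ be a polynomial of degree at most $4$ in the returns $r_i$ of the blocks $l,l+1,l+2$. Assume that $\xi_l=\calO(c_l)$, uniformly on $\Theta$, whenever the SDEs are started at time $s_{l-1}$ from a squared volatility which is $\calO(1)$.

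(a) One has $\sum_l(\xi_l-\bE_\psi\xi_l)=\calO\big((\sum_lc_l^2)^{1/2}\big)$.

(b) Suppose that the coefficients of $\xi_l$ depend on $\btheta$ only as polynomials of degree at most $2$ in $(\gamma,\rho)$. Then $\btheta\mapsto\bE_\psi\xi_l$ is Lipschitz on $\Theta$ with constant $Cc_l$.
\end{mylem}

\begin{proof}
See Appendix \ref{app}.
\end{proof}

\section{Observable estimators and their speeds of convergence}\label{upper}

Every estimator of a parameter, or of $\gamma^2$, is projected onto the interval allowed by $\Theta$. This does not increase its error.

\subsection{Preliminary estimators}
Set $x_l=R_{s_l}-R_{s_{l-1}}-\mu h_l$ and $z_l=x_l^2/h_l-\theta$. Define
$$
\varphi(u)=\int_0^1e^{-ut}dt,\qquad \varphi_l=\varphi(\kappa h_l),\qquad
w_l(k)=\frac{\varphi(kh_{l+1})}{\varphi(-kh_l)} .
$$
Since the drift of $V$ is affine,
\begin{equation}\label{exact}
\bE[z_l\,|\,\calG_{s_{l-1}}]=\varphi_l\,(V_{s_{l-1}}-\theta),\qquad
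\bE[z_{l+1}-w_l(\kappa)z_l\,|\,\calG_{s_{l-1}}]=0 .
\end{equation}
By It\^o's formula, the functions $m_j(t)=\bE_\psi[(R_t-\mu t)^j(V_t-\theta)]$ solve
$m_1'=-\kappa m_1+\rho\gamma\theta$ and $m_2'=-\kappa m_2+\theta\gamma^2/(2\kappa)+2\rho\gamma m_1$, with zero initial values. Together with \eqref{exact}, this yields
\begin{align}
\bE_\psi[x_lz_{l+1}]&=\rho\gamma\,\theta h_l\varphi_l\varphi_{l+1},\label{cov1}\\
\bE_\psi[z_lz_{l+1}]&=\theta\varphi_{l+1}\Big(\frac{\gamma^2\varphi_l}{2\kappa}
+\frac{2(\rho\gamma)^2}{h_l}\int_0^{h_l}ue^{-\kappa u}du\Big)\ge c .\label{cov2}
\end{align}

We define $\tilde\btheta$ one coordinate at a time. A tilde on $x_l$ or $z_l$ means that the estimators already obtained replace the parameters. Take $\tilde\mu=R_T/T$ and $\tilde\theta=L^{-1}\sum_l\tilde x_l^2/h_l$. Let $\tilde\kappa$ be the smallest minimizer of $|\tilde F|$ on the interval allowed for $\kappa$, where
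$$
\tilde F(k)=\sum_{l=2}^{L-1}\tilde z_{l-1}\big(\tilde z_{l+1}-w_l(k)\tilde z_l\big).
$$
Finally, sum the identities \eqref{cov1} and \eqref{cov2} over $l<L$. Replace the left sides by $\sum\tilde x_l\tilde z_{l+1}$ and $\sum\tilde z_l\tilde z_{l+1}$, and $(\kappa,\theta)$ by $(\tilde\kappa,\tilde\theta)$. Solve the first equation for $\rho\gamma$, and then the second for $\gamma^2$. This determines $\tilde\gamma$ and, by division, $\tilde\rho$.

\begin{mypro}\label{pilot}
For every scheme, $|\tilde\btheta-\btheta|=\calO(T^{-1/2})$.
\end{mypro}

\begin{proof}
Lemma \ref{poly}(a) with $c_l=1$ gives the bound for $\tilde\mu$, and then for $\tilde\theta$. Hence $\tilde x_l-x_l$ and $\tilde z_l-z_l$ are $\calO(T^{-1/2})$. Removing the tildes therefore changes each of the sums above by $\calO(\sqrt T)$, uniformly in $k$.

Let $F$ be $\tilde F$ without tildes and put $f=\bE_\psi F$. By \eqref{exact},
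$$
f(k)=\sum_l\big(w_l(\kappa)-w_l(k)\big)\bE_\psi[z_{l-1}z_l].
$$
Since $w_l'\le-c$, the bound in \eqref{cov2} gives $|f(k)|\ge cT|k-\kappa|$. Lemma \ref{poly}(a) also gives
$$
\sup_k|F(k)-f(k)|\le|F(\kappa)|+\int|F'(k)-f'(k)|\,dk=\calO(\sqrt T).
$$
As $|\tilde F(\tilde\kappa)|\le|\tilde F(\kappa)|$ and $f(\kappa)=0$, we obtain $cT|\tilde\kappa-\kappa|\le2\sup|\tilde F-f|=\calO(\sqrt T)$.

In the last two equations, the left sides and the coefficients now have errors $\calO(\sqrt T)$. The coefficient of each unknown is at least $cT$, and the result follows.
\end{proof}

\subsection{Quadratic forms of squared returns}
Fix a block $l$, and let the indices $i,j$ run over the steps of this block. With $\one=(1,\dots,1)^*$ and $S_{ij}=\sqrt{\delta_j}\,1_{\{j\le i\}}$, define
$$
K_l=\one\one^*+SS^*,\qquad M=K_l(I+K_l)^{-2},\qquad a_i=(S^*MS)_{ii},\qquad \nu_l=\operatorname{tr}(MK_l).
$$
For $\tau\in\{0,1\}$, the process $X_t=V_t+\tau(R_t-R_{s_{l-1}})$ has quadratic variation $\Gamma_\tau V_t\,dt$, where
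$$
\Gamma_\tau=\gamma^2+2\tau\rho\gamma+\tau^2 .
$$
An observable proxy for $X_{t_i}$ is $\hat X_i=Y_i+\tau(R_{t_i}-R_{s_{l-1}})$. Set
$$
Q_{l,\tau}=\hat X^*M\hat X-\frac23\sum_iM_{ii}Y_i^2,\qquad U_l=\sum_ia_iY_i .
$$

\begin{mylem}\label{quad}
One has $0\le a_i\le1$, $\;1+\sum_ia_i\ge\nu_l\ge1/4$, and
$$
Q_{l,\tau}-\Gamma_\tau U_l=\calO(\sqrt{\nu_l})\qquad\text{whenever } V_{s_{l-1}}=\calO(1).
$$
\end{mylem}

\begin{proof}
Consider the rectangular matrix $P=[\,\one,\,S,\,I\,]$ and put $H=P^*MP$. Since $PP^*=I+K_l$, the nonzero eigenvalues of $H$ are the numbers $\lambda/(1+\lambda)$, where $\lambda$ is an eigenvalue of $K_l$. Thus
\begin{equation}\label{H}
0\le H\le I,\qquad \|H\|_{HS}^2=\sum_\lambda\Big(\frac{\lambda}{1+\lambda}\Big)^2=\nu_l .
\end{equation}
The largest $\lambda$ is at least $1$, so $\nu_l\ge1/4$. The $a_i$ and $\one^*M\one$ are diagonal entries of $H$, and their sum is $\nu_l$. This proves the deterministic assertions.

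Put $\zeta_i=\nabla_iX/\sqrt{\delta_i}$ and $e_i=Y_i-V_{t_i}$. Then $\hat X=P(V_{s_{l-1}},\zeta,e)^*=P(\pi+\eta)$, where
$$
\pi=\big(V_{s_{l-1}},(\bE_i\zeta_i)_i,(\bE_ie_i)_i\big)^* .
$$
The first coordinate of $\eta$ is zero. Its other coordinates form the pairs $\eta_i=(\zeta_i-\bE_i\zeta_i,\,e_i-\bE_ie_i)^*=\calO(1)$, which are martingale differences. With $v=V_{t_{i-1}}$, we have $e_i=Y_i-v+\calO(\sqrt{\delta_i})$. The conditional moments listed in \eqref{small}--\eqref{Sigma} give
\begin{equation}\label{eta}
\bE_i\zeta_i=\calO(\sqrt{\delta_i}),\qquad \bE_ie_i=\calO(\delta_i),\qquad
\bE_i[\eta_i\eta_i^*]=\diag(\Gamma_\tau v,\,2v^2)+\calO(\sqrt{\delta_i}).
\end{equation}
In particular $|\pi|=\calO(1)$, because $\sum\delta_i\le3$. Applying \eqref{burk} to each coordinate of $H\eta$ and summing the squares gives $|H\eta|=\calO(\sqrt{\nu_l})$. Therefore
$$
\hat X^*M\hat X=\eta^*H\eta+2\pi^*H\eta+\pi^*H\pi=\eta^*H\eta+\calO(\sqrt{\nu_l}).
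$$

Let $H_{ij}$ be the $2\times2$ submatrix of $H$ which couples $\eta_i$ and $\eta_j$. Two applications of \eqref{burk} give
$$
\sum_i\eta_i^*\sum_{j<i}H_{ij}\eta_j=\calO(\|H\|_{HS}).
$$
It remains to sum the variables
$$
d_i=\eta_i^*H_{ii}\eta_i-\Gamma_\tau a_iY_i-\tfrac23M_{ii}Y_i^2=\calO(\|H_{ii}\|_{HS}).
$$
The diagonal entries of $H_{ii}$ are $a_i$ and $M_{ii}$. By \eqref{small} and \eqref{eta}, the leading terms of $\bE_id_i$ cancel, and $\bE_id_i=\calO(\|H_{ii}\|_{HS}\sqrt{\delta_i})$. Hence $\sum\bE_id_i=\calO(\sqrt{\nu_l})$ by Cauchy--Schwarz. Finally $\sum(d_i-\bE_id_i)=\calO(\sqrt{\nu_l})$ by \eqref{burk}.
\end{proof}

\subsection{Estimators of $\gamma$ and $\rho$}
Over a long horizon the biases of the blocks add up, so we subtract their exact stationary value
$$
b_\tau(\btheta)=\sum_l\bE_\psi\big[Q_{l,\tau}-\Gamma_\tau U_l\big].
$$
This is a finite combination of moments of order at most $4$, computable from \eqref{gen}. With $\tilde\Gamma_\tau=\Gamma_\tau(\tilde\btheta)$, define
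$$
\hat\Gamma_\tau=\frac{\sum_lQ_{l,\tau}-b_\tau(\tilde\btheta)+L\tilde\Gamma_\tau}{L+\sum_lU_l},\qquad
\hat\gamma^2=\hat\Gamma_0,\qquad
\hat\rho=\frac{\hat\Gamma_1-\hat\Gamma_0-1}{2\hat\gamma}.
$$

\begin{mytho}\label{fast}
For every $1\le q<\alpha_*$, every scheme and every $\btheta\in\Theta$,
$$
\|\hat\gamma-\gamma\|_q+\|\hat\rho-\rho\|_q\le C\calN^{-1/2}.
$$
\end{mytho}

\begin{proof}
Let $\nu=\sum_l\nu_l\ge L/4$. The quadratic forms $K$ and $\bigoplus_lK_l$ agree on vectors with zero sum in each block. This subspace has codimension $L$, so $\lambda_{j+L}$ is at most the $j$-th eigenvalue of $\bigoplus_lK_l$. By \eqref{H}, $\calN\le L+4\nu\le8\nu$. It thus suffices to prove $\|\hat\Gamma_\tau-\Gamma_\tau\|_q\le C\nu^{-1/2}$.

Put $\xi_l=Q_{l,\tau}-\Gamma_\tau U_l$ and $D=L+\sum_lU_l$. Then
\begin{equation}\label{error}
D(\hat\Gamma_\tau-\Gamma_\tau)=\sum_l(\xi_l-\bE_\psi\xi_l)+\big(b_\tau(\btheta)-b_\tau(\tilde\btheta)\big)+L(\tilde\Gamma_\tau-\Gamma_\tau).
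\end{equation}
By Lemmas \ref{poly} and \ref{quad}, the first term is $\calO(\sqrt\nu)$, and $b_\tau$ has Lipschitz constant at most $C\sum\sqrt{\nu_l}\le C\sqrt{L\nu}$. By Proposition \ref{pilot}, the other two terms are also $\calO(\sqrt\nu)$.

Fix $p\in(q,\alpha_*)$ and let $A=L+\sum_{i=1}^na_i\ge\nu$. We claim that $\bE(A/D)^p\le C$. This is clear if $A\le4p$, since $D\ge1$. Otherwise the weights $p_i=a_i/A$ satisfy $pp_i\le1/4$ and $\sum p_i\le1$. The inequality of arithmetic and geometric means gives $D/A\ge\prod_iY_i^{p_i}$.

Given the path of $B$, the $r_i$ are independent Gaussian variables with variances $(1-\rho^2)\delta_iv_i$, where $v_i=\delta_i^{-1}\int_{I_i}V_t\,dt$. Whatever their means, $\bE[Y_i^{-1/4}\,|\,B]\le Cv_i^{-1/4}$. Jensen's inequality, followed by the inequality of means, now yields
$$
\bE\big[(A/D)^p\,|\,B\big]\le\prod_i\big(Cv_i^{-p}\big)^{p_i}\le1+C\sum_ip_iv_i^{-p}.
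$$
The claim follows from \eqref{neg}. H\"older's inequality applied to \eqref{error} completes the proof.
\end{proof}

\section{Lower bounds for all observable estimators}\label{lower}

We write $\|\cdot\|_{TV}$ for the total mass of the absolute value of a signed measure.

\subsection{Splitting the Heston SDEs}
Consider a smooth curve $s\mapsto\btheta(s)$ along which $\mu=0$, while $\kappa$ and $d=2\alpha$ are constant. Let $P_s$ be the law of the vector $(r_i)$. Let $r^\circ(s)$ and $r'(s)$ be the return vectors of two independent Heston models, obtained from $\btheta(s)$ by multiplying $(\theta,y)$ by $1/d$ and by $1-1/d$ respectively. Their Feller ratios are $1/2$ and $\alpha-1/2$. Let $P_{s,u}$ be the law of $r^\circ(s)+r'(u)$.

\begin{mylem}\label{split}
If $\|P_{s,u}-P_{u,u}\|_{TV}\le A|s-u|$ for all $s,u$ in an interval, then $\|P_s-P_u\|_{TV}\le dA|s-u|$ on that interval.
\end{mylem}

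\begin{proof}
We use the affine transform formula \cite{Heston,DFS}, which does not require the Feller condition. For real $x_1,\dots,x_n$, it states that
$$
\bE\exp\Big(\mathrm i\sum_jx_jr_j\Big)=\exp\Big(y\chi(0)+\kappa\theta\int_0^T\chi(t)\,dt\Big),
$$
where $\chi$ is continuous, $\chi(T)=0$, and $-\chi'=\frac12\gamma^2\chi^2+(\mathrm i\rho\gamma x_j-\kappa)\chi-\frac12x_j^2$ on $I_j$. The exponent is linear in $(\theta,y)$ and smooth in $s$. Write it as $d\phi_s(x)$. The characteristic function of $P_{s,u}$ is then $\exp(\phi_s+(d-1)\phi_u)$. Hence, for every trigonometric polynomial $f$,
$$
\partial_s\int f\,dP_s\,\Big|_{s=u}=d\cdot\partial_s\int f\,dP_{s,u}\,\Big|_{s=u}.
$$
If $|f|\le1$, the right side is bounded by $dA$. Such polynomials determine the total variation norm, by periodization and Fej\'er's theorem. Integrating in $u$ proves the lemma.
\end{proof}

\subsection{Local minimax bounds}

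\begin{mytho}\label{lowerthm}
Fix an interior point $\btheta$ of $\Theta$, and consider one of the following parameters and speeds $a$:

(i) $\mu$, $\kappa$ or $\theta$, with $a=T^{-1/2}$;

(ii) provided $\alpha>5/2$: $\gamma$, or $\rho$ if $\rho\ne0$, with $a=\calN^{-1/2}$;

(iii) $\gamma$, with $a=\calN_1^{-1/2}$.

\noindent
For every scheme there is $\btheta'\in\Theta$ with $|\btheta'-\btheta|\le Ca$ such that any estimator of that parameter has an error at least $ca$, with probability at least $1/4$, under $\btheta$ or under $\btheta'$. The constants may depend on $\btheta$.
\end{mytho}

\begin{proof}
By Le Cam's two-point argument, it suffices to find a smooth curve through $\btheta$, along which the parameter has nonzero derivative and the law of the data is Lipschitz in total variation with constant $C/a$. For (i), this follows from \eqref{KL}, \eqref{neg} and Pinsker's inequality. For (ii) and (iii) we keep $\mu$ fixed, subtract $\mu t$ from $R_t$, and apply Lemma \ref{split} on a small fixed interval. We use the standard fact that the $L^1$ norm of the derivative of a density is at most the square root of its Fisher information.

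\emph{A Gaussian decomposition.} Let $V',B'$ be the squared volatility of the second model and its driving noise. Let $W,Z^\circ$ be independent Brownian motions, independent of that model, and put
$$
O_t=\int_0^te^{-\kappa(t-v)/2}\,dW_v .
$$
With the notation of \eqref{Kform}, the integrand of $\sum x_iO_{t_i}$ against $dW_v$ is
$F_x(v)-\frac\kappa2\int_v^Te^{-\kappa(t-v)/2}F_x(t)\,dt$.
By Young's inequality, the covariance matrix of $(O_{t_i})$ is therefore at most $4K$.

Let $p\le\calN$ be the number of eigenvalues $\lambda_j>1$. Let $\zeta=(\zeta_1,\dots,\zeta_p)$ be the first $p$ normalized principal components of $(O_{t_i})$. Set $O^\parallel=\bE[O\,|\,\zeta]$ and $O^\perp=O-O^\parallel$. Then $O^\perp$ is independent of $\zeta$, and
\begin{equation}\label{perp}
\sum_{i,j}\big(\bE[O^\perp_{t_i}O^\perp_{t_j}]\big)^2\le16\calN,\qquad
\sum_i\bE(O^\perp_{t_i})^2\le4\calN_1 .
\end{equation}

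\emph{Proof of (ii).} Keep $\kappa$, $d$ and $\ell=\rho\gamma$ fixed, and let $\gamma^2=\ell^2+4s$. Thus $s$ stays in a compact subset of $(0,\infty)$. By It\^o's formula, the first model can be realized with squared volatility $G^2$, where
$$
dG_t=-\frac\kappa2G_t\,dt+\frac\ell2\,dZ^\circ_t+\sqrt s\,dW_t,\qquad G_0=\sqrt{y/d},\qquad
r_i^\circ=\int_{I_i}G_t\,dZ^\circ_t .
$$
The process $G-\sqrt s\,O$ is a function of $Z^\circ$ and does not depend on $s$. Given $(Z^\circ,B')$, the vector $r^\circ(s)+r'(u)$ is consequently \emph{Gaussian}, with mean free of $s$ and covariance $D+s\Xi$. Here $D$ is diagonal with entries $D_i=(1-\rho(u)^2)\int_{I_i}V'_t\,dt$, and $\Xi$ is the conditional covariance of the integrals $\int_{I_i}O\,dZ^\circ$. The conditional Fisher information for $s$ is
$$
\mathcal J=\frac12\sum_\lambda\Big(\frac{\lambda}{1+s\lambda}\Big)^2\le C\sum_\lambda\min(1,\lambda)^2,
$$
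where $\lambda$ runs over the eigenvalues of $D^{-1/2}\Xi D^{-1/2}$.

Restarting $O$ at $t_{i-1}$, we write
$$
\int_{I_i}O\,dZ^\circ=k_i(t_{i-1})\,O_{t_{i-1}}+\int_{I_i}k_i(v)\,dW_v,\qquad
k_i(v)=\int_v^{t_i}e^{-\kappa(t-v)/2}\,dZ^\circ_t .
$$
Given $Z^\circ$, the last integrals against $dW$ are independent, with variances $c_i=\int_{I_i}k_i(v)^2dv=\calO(\delta_i^2)$. Let $\mathbf k=\diag(k_i(t_{i-1}))$, and let $K^\parallel,K^\perp$ be the covariance matrices of $(O^\parallel_{t_{i-1}})$ and $(O^\perp_{t_{i-1}})$. Then
$$
\Xi\le2\,\mathbf kK^\parallel\mathbf k+2\,\mathbf kK^\perp\mathbf k+2\diag(c_i).
$$
The first matrix on the right has rank at most $p$. With $\omega_i=k_i(t_{i-1})^2/D_i$, Weyl's inequalities give
$$
\mathcal J\le C\Big(p+\sum_{i,j}\omega_i\omega_j(K^\perp_{ij})^2+\sum_ic_i^2/D_i^2\Big).
$$
The Feller ratio of $V'$ exceeds $2$, so $\bE D_i^{-2}\le C\delta_i^{-2}$ by \eqref{neg}. As $D$ is independent of $Z^\circ$, we get $\bE\omega_i^2\le C$ and $\bE[c_i^2/D_i^2]\le C\delta_i^2$. By \eqref{perp} and Proposition \ref{spectrum}, $\bE\mathcal J\le C(\calN+T)\le C\calN$. Averaging the conditional total variation bounds shows that Lemma \ref{split} applies with $A=C\sqrt\calN$. Along the curve, $\gamma$ has nonzero derivative, and so does $\rho=\ell/\gamma$ when $\ell\neq0$.

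\emph{Proof of (iii).} Keep $\kappa$, $d$ and $\rho$ fixed, and let $\gamma=2s$. Realize the first model by
$$
G_t=\sqrt{y/d}\;e^{-\kappa t/2}+sO_t,\qquad
r_i^\circ=\int_{I_i}G_t\,\big(\rho\,dW_t+\sqrt{1-\rho^2}\,dZ^\circ_t\big).
$$
Write $G=m+sO^\perp$. The process $m$ is a function of $s\zeta$ which does not otherwise depend on $s$. We add $(O^\perp,B',s\zeta)$ to the observation $r^\circ(s)+r'(u)$, which can only increase total variation distances. These added variables carry Fisher information $2p/s^2$. Given them, the returns are independent and Gaussian. Their variances $D_i$, and their means $E_i$ up to terms free of $s$, are
$$
D_i=(1-\rho^2)\int_{I_i}(G_t^2+V'_t)\,dt,\qquad
E_i=\frac\rho{2s}\Big(\nabla_i(G^2)-s^2\delta_i+\kappa\int_{I_i}G_t^2\,dt\Big).
$$
The total Fisher information is therefore
\begin{equation}\label{fisher}
\frac{2p}{s^2}+\sum_i\bE\left[\frac1{D_i}\Big((\partial_sE_i)^2+\frac{(\partial_sD_i)^2}{2D_i}\Big)\right],
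\end{equation}
where the derivatives are taken with $m$ and $O^\perp$ fixed.

Put $f_i=\|\nabla_im\|_2/\sqrt{\delta_i}$ and $g_i=\|O^\perp_{t_i}\|_2+\sqrt{\delta_i}$. The processes $m$ and $O^\perp$ are Gaussian and $\calO(1)$. Increments of $O^\perp$ have smaller variance than those of $O$, so $O^\perp_t=\calO(g_i)$ on $[t_{i-1},t_i]$. Since $\partial_s(G^2/s)=(O^\perp)^2-m^2/s^2$, we find
$$
\partial_sE_i=\calO\big(\sqrt{\delta_i}\,(f_i+g_i)\big),\qquad
\frac{(\partial_sD_i)^2}{D_i}\le4\int_{I_i}(O^\perp_t)^2dt=\calO(\delta_ig_i^2).
$$
Multiplying the bounds \eqref{laplace} for $G^2$ and $V'$ shows that \eqref{neg} holds for $G^2+V'$ with some exponent larger than $1$. By H\"older's inequality, the $i$-th term of \eqref{fisher} is at most $C(f_i^2+g_i^2)$.

By \eqref{perp}, $\sum g_i^2\le C(\calN_1+T)$. Moreover $\nabla_im=s\,\bE[\nabla_iW\,|\,\zeta]+\calO(\delta_i)$, and Bessel's inequality gives
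$$
\sum_i\frac{\|\bE[\nabla_iW\,|\,\zeta]\|_2^2}{\delta_i}
=\sum_{k=1}^p\sum_i\Big(\bE\Big[\zeta_k\frac{\nabla_iW}{\sqrt{\delta_i}}\Big]\Big)^2\le p .
$$
Thus \eqref{fisher} is at most $C(p+\calN_1+T)\le C\calN_1$, and Lemma \ref{split} applies with $A=C\sqrt{\calN_1}$.
\end{proof}

\section{Efficient observable estimators of the drift parameters}\label{eff}

Fix an interior point $\btheta$ and put $\beta=(\mu,\kappa,\theta)^*$. Consider any sequence of schemes with $T\to\infty$ and $\delta=\max_i\delta_i\to0$.

\subsection{The continuous observation bound}
The derivative of the drift of $(R,V)$ with respect to $\beta$ is $\Psi(V)$, where
$$
\Psi(v)=\begin{pmatrix}1&0&0\\0&\theta-v&\kappa\end{pmatrix}.
$$
Define matrices $A_0,A_1,\calI$, continuous in $\btheta$, by
$$
v^{-1}\Psi(v)^*\Sigma^{-1}=A_0+A_1/v,\qquad \calI=\bE_\psi\big[(A_0+A_1/V)\Psi(V)\big].
$$
Let $\mathbf M$ be the martingale part of $(R,V)^*$. The ergodic theorem and the martingale central limit theorem show that
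$$
\mathbf S_T=T^{-1/2}\int_0^T(A_0+A_1/V_t)\,d\mathbf M_t
$$
converges in law to a centered Gaussian vector with covariance $\calI$.

Suppose $(R,V)$ is observed continuously and $(\gamma,\rho)$ is known. By Girsanov's theorem, the log-likelihood ratio of $\beta+u/\sqrt T$ to $\beta$ is $u^*\mathbf S_T-\frac12u^*\calI u+o_P(1)$; this is the local asymptotic normality of \cite{BenkePap}. By H\'ajek's convolution theorem \cite{vdV}, no regular estimator has asymptotic covariance smaller than $\calI^{-1}$.

To invert $\calI$, let $v_*=1/\bE_\psi[1/V]=\theta-\gamma^2/(2\kappa)$. Since $\bE_\psi[(V-v_*)/V]=0$, we have
$$
u^*\calI u=\frac{\bar u^*\Sigma^{-1}\bar u}{v_*}+\frac{u_2^2}{2\kappa(1-\rho^2)},\qquad
\bar u=\Big(u_1,\;\kappa u_3+\frac{\gamma^2u_2}{2\kappa}\Big)^* .
$$
The diagonal entries of $\calI^{-1}$ for $\kappa$ and $\theta$ are thus
\begin{equation}\label{variances}
2\kappa(1-\rho^2)\qquad\text{and}\qquad\frac{\gamma^2}{\kappa^2}\Big(\theta-\frac{\rho^2\gamma^2}{2\kappa}\Big).
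\end{equation}
The bounds for observation of $V$ alone are obtained by setting $\rho=0$.

\subsection{Attaining the bound with realized volatilities}
Compute $\tilde\btheta$ as before. From now on we use shorter blocks, keeping the notations $s_l,h_l,L,x_l,w_l$ but requiring $h\le h_l\le3h$ with $h=\delta^{1/3}$. Define the realized volatilities, residuals and instruments
$$
\bar Y_l(\mu)=\frac1{h_l}\sum_{I_i\subset(s_{l-1},s_l]}(r_i-\mu\delta_i)^2,
$$
$$
\mathbf e_l(\beta)=\begin{pmatrix}x_l\\ \bar Y_{l+1}(\mu)-\theta-w_l(\kappa)(\bar Y_l(\mu)-\theta)\end{pmatrix},\qquad
g_l=\frac1{\bar Y_{l-1}(0)+h^{1/8}} .
$$
Our estimator is
$$
\hat\beta=\tilde\beta+\frac1T\,\calI(\tilde\btheta)^{-1}\sum_{l=2}^{L-1}\big(A_0(\tilde\btheta)+g_lA_1(\tilde\btheta)\big)\,\mathbf e_l(\tilde\beta).
$$

\begin{mytho}\label{efficient}
If $T\to\infty$ and $\delta\to0$, then $\sqrt T(\hat\beta-\beta)=\calI^{-1}\mathbf S_T+o_P(1)$. Hence $\hat\beta$ is regular and asymptotically Gaussian, with the optimal covariance $\calI^{-1}$.
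\end{mytho}

\begin{proof}
For $j=0,1$ put $F_j(\beta)=\sum_lg_l^{\,j}\mathbf e_l(\beta)$. We will show that
\begin{equation}\label{goal}
F_j(\tilde\beta)=\int_0^TV_t^{-j}d\mathbf M_t-T\,\bE_\psi\big[V^{-j}\Psi(V)\big](\tilde\beta-\beta)+o_P(\sqrt T).
\end{equation}
This implies $F_j(\tilde\beta)=O_P(\sqrt T)$, so the matrices in the definition of $\hat\beta$ may be evaluated at $\btheta$. The terms in $\tilde\beta-\beta$ then cancel, which gives the stated expansion. Regularity follows from Le Cam's third lemma.

Let $\bar V_l$ be the average of $V$ over block $l$. By \eqref{burk}, $\bar Y_l(\mu)-\bar V_l=\calO(\sqrt{\delta/h})=\calO(h)$. Also $\partial_\mu\bar Y_l=\calO(\sqrt\delta)$ uniformly for bounded $\mu$, and $|\partial_\mu^2\bar Y_l|\le2\delta$. For $t\in[s_{l-1},s_{l+1}]$ we deduce
$$
\big|g_l-(V_t+h^{1/8})^{-1}\big|\le h^{-1/4}\,|\bar Y_{l-1}(0)-V_t|=\calO(h^{1/4}).
$$
Fix $p\in(1,\alpha)$. Use \eqref{neg} and the inequality $0\le v^{-1}-(v+x)^{-1}\le x^\eta v^{-1-\eta}$ with a small $\eta>0$. Uniformly in $l$ and $t\in[s_{l-1},s_{l+1}]$, this gives
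\begin{equation}\label{instr}
\|g_l-V_t^{-1}\|_p\to0,\qquad \bE\big[V_t(g_l-V_t^{-1})^2\big]\to0 .
\end{equation}

Let $\Lambda_l(t)$ be the following diagonal $2\times2$ matrix. Its first entry is the indicator of block $l$. Its second entry is the piecewise linear hat function supported by $[s_{l-1},s_{l+1}]$ and equal to $1$ at $s_l$. The integral of this hat function against $dV$ is $\bar V_{l+1}-\bar V_l$. Since $1-w_l(\kappa)=O(h)$,
$$
\mathbf e_l(\beta)=\int\Lambda_l(t)\,d\mathbf M_t+\mathbf d_l,\qquad \mathbf d_l=\calO(h).
$$
The identities \eqref{exact} also hold with $\bar Y_l(\mu)-\theta$ in place of $z_l$. Hence $\bE[\mathbf d_l\,|\,\calG_{s_{l-1}}]$ is \emph{exactly} zero, which is why no relation between $\delta$ and $T$ is needed. Treating even and odd $l$ separately, we get
$$
\bE\Big|\sum_lg_l^{\,j}\mathbf d_l\Big|^2\le C\,\frac Th\,h^{-1/4}h^2=o(T).
$$
The process $\sum_lg_l^{\,j}\Lambda_l(t)$ is adapted. The nonnegative matrices $\Lambda_l(t)$ sum to the identity, except on two end intervals of length $O(h)$ where their sum is smaller. By It\^o's isometry and \eqref{instr},
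$$
F_j(\beta)=\int_0^TV_t^{-j}d\mathbf M_t+o_P(\sqrt T).
$$

Finally, $w_l(k)=1-k(h_l+h_{l+1})/2+O(h^2)$, and the first two derivatives of the remainder are also $O(h^2)$. Therefore
$$
\partial_\beta\mathbf e_l(\beta)=-\int\Lambda_l(t)\Psi(V_t)\,dt+\calO(h^{3/2}),\qquad
\sup_\Theta|\partial^2_\beta\mathbf e_l|=\calO(h).
$$
By \eqref{instr}, H\"older's inequality and the ergodic theorem, $T^{-1}\partial_\beta F_j(\beta)\to-\bE_\psi[V^{-j}\Psi(V)]$ in probability, and $\sup_\Theta|\partial_\beta^2F_j|=O_P(T)$. Taylor's formula and Proposition \ref{pilot} now give \eqref{goal}.
\end{proof}

\section{Choice of the partition size $J$}\label{sizes}

Take $\Delta\sim\eps^{1/2}$ and $N\sim\eps^{-3/2}$ as in \eqref{ARTscheme}, so that $T\sim1/\eps$. Theorem \ref{main} gives the following orders.

\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
Partition size & $\calN$ & Minimax error for $\kappa,\theta$ & Minimax error for $\gamma$\\
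\hline
$J=1$ & $\eps^{-5/4}$ & $\eps^{1/2}$ & $\eps^{5/8}$\\
$\eps^{-1/2}\le J\le\eps^{-1}$ & $\eps^{-3/2}$ & $\eps^{1/2}$ & $\eps^{3/4}$\\
$J\sim\eps^{-2}$, as in \cite{ART} & $\eps^{-2}$ & $\eps^{1/2}$ & $\eps$\\
\hline
\end{tabular}
\end{center}

In every row, Theorem \ref{efficient} attains the variances \eqref{variances}. Two prices per window thus suffice for efficient estimation of $\kappa$ and $\theta$.

For a general window scheme, formula \eqref{Nwindow} shows three regimes for $\gamma$. The minimax error decreases like $J^{-1/4}$ until $J$ reaches $1/\Delta$. It stays of order $N^{-1/2}$ for $1/\Delta\le J\le1/\eps$, and then decreases like $J^{-1/4}$ again.

\medskip\noindent
\textbf{Remark.} The choice $J=1$, $\eps=\Delta/2$ is a regular grid, for which $\calN\asymp\sqrt{nT}$. The resulting speed $(nT)^{-1/4}$ joins the known speeds $n^{-1/4}$ at fixed horizon and $n^{-1/2}$ at fixed step. By Proposition \ref{spectrum} and Theorem \ref{lowerthm}(iii), no other scheme with the same $n$ and $T$ gives a better order for $\gamma$.

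\section{Conclusions}\label{conc}

Two numbers govern the accuracy with which Heston SDEs can be fitted to discretely observed prices: the horizon $T$ for the drift parameters, and the effective sample size $\calN$ for $\gamma$ and $\rho$. Estimators built from moments of order at most four attain both speeds on every scheme. As soon as the steps tend to zero, the lack of volatility observations causes no asymptotic loss for the drift parameters.

Our lower bounds leave one range incomplete, namely when $\alpha\le5/2$ throughout $\Theta$. There we locate $\calR(\gamma)$ between $c\calN_1^{-1/2}$ and $C\calN^{-1/2}$, which match for window schemes but need not match in general, and we give only the upper bound for $\rho$.

\appendix
\section{Polynomial functionals of returns and Lemma \ref{poly}}\label{app}

\begin{proof}[Proof of (a)]
By iterated conditioning and \eqref{gen}, $\bE[\xi_l\,|\,\calG_{s_{l-1}}]=p_l(V_{s_{l-1}})$ for a polynomial $p_l$ of degree at most $4$. The hypothesis gives $|p_l|\le Cc_l$ on $[1,2]$, so the coefficients of $p_l$ are bounded by $Cc_l$. On polynomials in $v$ of degree at most $4$, the generator is triangular with eigenvalues $0,-\kappa,\dots,-4\kappa$. Since blocks have length at least $1$,
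\begin{equation}\label{decay}
\bE[\xi_l\,|\,\calG_{s_{l-j}}]-\bE_\psi\xi_l=\calO(c_le^{-\kappa j}),\qquad 1\le j\le l .
\end{equation}
Set $s_k=0$ for $k<0$ and $s_k=T$ for $k>L$. Then
$$
\xi_l-\bE\xi_l=\sum_{j\ge-2}D_{l,j},\qquad
D_{l,j}=\bE[\xi_l\,|\,\calG_{s_{l-j}}]-\bE[\xi_l\,|\,\calG_{s_{l-j-1}}]=\calO(c_le^{-\kappa j}).
$$
For fixed $j$, the $D_{l,j}$ are martingale differences in $l$. Applying \eqref{burk} and summing over $j$ gives $\sum_l(\xi_l-\bE\xi_l)=\calO((\sum c_l^2)^{1/2})$. By \eqref{decay} with $j=l$ and Cauchy--Schwarz, $\sum_l|\bE\xi_l-\bE_\psi\xi_l|$ satisfies the same bound.
\end{proof}

\begin{proof}[Proof of (b)]
First fix $\kappa$. In \eqref{gen}, the operator $v\partial_v$ preserves the degree and $\calA'$ lowers it. On polynomials of degree at most $4$, the Duhamel expansion of $e^{t\calA}$ in powers of $\calA'$ therefore stops at order $4$. Each monomial of $\xi_l$ involves at most four returns, and the moments of $\psi$ are $\prod_{j<k}(\theta+j\gamma^2/(2\kappa))$. It follows that $\bE_\psi\xi_l$ is a polynomial in $(\mu,\theta,\gamma,\rho)$ whose degree is bounded by an absolute constant. It is bounded by $Cc_l$ on a fixed box with nonempty interior. By equivalence of norms on such polynomials, its gradient is also bounded by $Cc_l$.

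Now change only $\kappa$ into $\kappa'$, which leaves the function $\xi_l$ unchanged. Let $P,P'$ be the stationary laws of $V$ and of the increments of $R$ over the three blocks concerned. Their Kullback--Leibler divergence is at most $C(\kappa-\kappa')^2$, by \eqref{KL} and the smoothness of the Gamma family of initial laws. This divergence dominates $\int(\sqrt{dP}-\sqrt{dP'})^2$. By Cauchy--Schwarz,
$$
\Big|\int\xi_l\,(dP-dP')\Big|\le C\big(\|\xi_l\|_{L^2(P)}+\|\xi_l\|_{L^2(P')}\big)|\kappa-\kappa'|\le Cc_l|\kappa-\kappa'| .
$$
The two estimates together prove (b).
\end{proof}

\end{document}
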